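# Solvability sets of general systems of variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general system of variational inequalities (GSVI) in a real 2-uniformly smooth Banach space $X$ involves two inverse-strongly accretive mappings and two step sizes. We ask for which step sizes, in the interior of the usual admissible rectangle, the system has a solution. They always form an $F_\sigma$ set. For unconstrained systems in a closed subspace $X$ of $L^p$, with $2\le p<\infty$ and $\dim X\ge3$, we prove a dichotomy. If $X$ is isomorphic to a Hilbert space, then every $F_\sigma$ set occurs. Otherwise the set is always convex, and it coincides with an open sector outside at most two rays. Every $F_\sigma$ set also occurs for each 2-uniformly smooth norm in finite dimension at least three. In infinite-dimensional Hilbert spaces, gradients of convex quadratic functions suffice.

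**MSC:** 47J20; 47H06; 47H09; 46B20

**Keywords:** general system of variational inequalities; step size; inverse-strongly accretive mapping; $F_\sigma$ set; subspaces of $L^p$

## 1 Introduction

Throughout, $X$ is a real 2-uniformly smooth Banach space and $J:X\to X^*$ is its normalized duality mapping, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. By [1], we can fix $\kappa>0$ such that, with $L=2\kappa^2$,

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+L\|y\|^2,\quad\forall x,y\in X.\tag{1.1}$$

We denote by $C$ a nonempty closed convex subset of $X$ that admits a sunny nonexpansive retraction $\Pi_C:X\to C$. Here sunny means that $\Pi_C(\Pi_Cx+t(x-\Pi_Cx))=\Pi_Cx$ for $t\ge0$.

**Definition 1.1** Given $\alpha>0$, a mapping $B:C\to X$ is $\alpha$-inverse-strongly accretive if

$$\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2,\quad\forall x,y\in C.\tag{1.2}$$

Fix $\alpha_1,\alpha_2>0$, and let $B_i:C\to X$ be $\alpha_i$-inverse-strongly accretive. The GSVI with step sizes $\mu=(\mu_1,\mu_2)$ asks for $(x^*,y^*)\in C\times C$ with

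$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.3}$$

It was studied by Ceng *et al.* [2] in Hilbert spaces, and by Yao *et al.* [3] and Latif *et al.* [4] in Banach spaces. When $C=X$, we call the system unconstrained. It then reads

$$x^*-y^*=\mu_2B_2x^*=-\mu_1B_1y^*.\tag{1.4}$$

We let $\mu$ vary in $\Lambda=(0,\alpha_1/\kappa^2)\times(0,\alpha_2/\kappa^2)$, the interior of the range allowed in [4].

**Lemma 1.1** (See [3, 4]) *For $\mu\in\Lambda$, the mapping $G_\mu=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)$ is nonexpansive on $C$, and GSVI* (1.3) *has a solution if and only if $G_\mu$ has a fixed point.*

The convergence of the schemes in [4] requires such a fixed point. For a single variational inequality, the corresponding hypothesis does not involve the step size, since the fixed points of $\Pi_C(I-\tau B)$ are the same for all $\tau>0$. In (1.3), however, the step sizes are part of the problem. We therefore define the *solvability set*

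$$S=\{\mu\in\Lambda:\text{GSVI (1.3) has a solution}\}$$

and ask which sets can occur.

The closest earlier work concerns Hilbert spaces. Varying an example of De Pierro [5], Baillon *et al.* [6, Example 2.4] gave three relaxed projections in the plane that have a cycle only for a proper subinterval of relaxation parameters. Cominetti *et al.* [7] constructed such cycles in $\mathbb R^3$ that oscillate as the parameter tends to zero. Section 3 uses their idea of letting the parameter move a point over a suitably shaped set. For everywhere defined $B_i$, the range formula of Bauschke and Moursi [8, Theorem 4.1] implies that approximate solvability, $\inf_x\|x-G_\mu x\|=0$, depends only on $\mu_1/\mu_2$. These results do not describe the possible sets $S$.

We show that the answer depends on the geometry of $X$. Our main result, Theorem 4.2, concerns unconstrained systems in a closed subspace $X$ of $L^p$, where $2\le p<\infty$ and $\dim X\ge3$. If $X$ is isomorphic to a Hilbert space, the solvability sets are exactly the $F_\sigma$ subsets of $\Lambda$. If it is not, they are all convex. The dividing line is thus that of Kadec and Pełczyński [9]. For instance, an unconstrained system in the closed span of the Rademacher functions in $L^4$ can be solvable exactly when both step sizes are rational, but one in $L^4$ itself cannot.

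## 2 Preliminaries

This section collects the standard facts that we use. Put

$$\Delta(v,h)=\|v+h\|^2+\|v-h\|^2-2\|v\|^2.$$

**Lemma 2.1** *For all $x,v,h\in X$,*

$$\|Jx-Jv\|\le L\|x-v\|\quad\text{and}\quad\|J(v+h)-J(v-h)\|^2\le2L\Delta(v,h).$$

*Proof* Let $d(x,v)=\|x\|^2-\|v\|^2-2\langle x-v,Jv\rangle\ge0$. By (1.1),

$$0\le d(x+y,v)\le d(x,v)+2\langle y,Jx-Jv\rangle+L\|y\|^2.$$

Taking the infimum over $y$ gives $\|Jx-Jv\|^2\le Ld(x,v)$. Now use $d(x,v)\le L\|x-v\|^2$ and $d(v+h,v)+d(v-h,v)=\Delta(v,h)$. □

**Lemma 2.2** (See [10] and [4, Theorem 3.1]) *Let $\mu\in\Lambda$ and $x_0\in C$. For $0<t<1$, define $x_t\in C$ by $x_t=tx_0+(1-t)G_\mu x_t$. Then $\mu\in S$ if and only if $\sup_t\|x_t\|<\infty$.*

**Lemma 2.3** (See [11]) *If $1\le p<\infty$, $\{g_k\}$ is bounded in $L^p$ and $g_k\to0$ almost everywhere, then $\|x+g_k\|_p^p-\|g_k\|_p^p\to\|x\|_p^p$ for every $x\in L^p$.*

**Lemma 2.4** *Let $B:X\to X$.*

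(i) *If $B$ is $\alpha$-inverse-strongly accretive, then it is Lipschitz and each set $B^{-1}(b)$ is convex. Moreover, $\beta B$ is $(\alpha/\beta)$-inverse-strongly accretive for $\beta>0$.*

(ii) *Let $h=x-y$. If $t\mapsto B(y+th)$ is continuous and piecewise $C^1$ on $[0,1]$, and its derivative $D$ satisfies $\langle D,Jh\rangle\ge\alpha\|D\|^2$, then* (1.2) *holds for $x$ and $y$.*

*Proof* In (i), only convexity needs an argument. If $Bx=By=b$ and $z=y+t(x-y)$ with $0<t<1$, then $\alpha\|Bz-b\|^2$ is at most both $t\lambda$ and $-(1-t)\lambda$, where $\lambda=\langle Bz-b,J(x-y)\rangle$. Hence $Bz=b$. For (ii), integrate and apply Jensen's inequality. □

## 3 Arbitrary solvability sets

We begin with a restriction on $S$ that holds for every $C$. We then show that in many spaces it is the only one.

**Proposition 3.1** *Every solvability set is an $F_\sigma$ subset of $\Lambda$.*

*Proof* Write $x_t(\mu)$ for the point in Lemma 2.2. Since $G_{\mu'}$ is nonexpansive,

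$$t\|x_t(\mu)-x_t(\mu')\|\le(1-t)\|G_\mu x_t(\mu)-G_{\mu'}x_t(\mu)\|.$$

So $x_t(\cdot)$ is continuous, and $S=\bigcup_n\bigcap_t\{\mu:\|x_t(\mu)\|\le n\}$ is an $F_\sigma$ set. □

**Definition 3.1** A unit vector $u\in X$ is *round* if there is $c>0$ such that $\|u+\xi\|^2\ge1+c\|\xi\|^2$ for all $\xi\in\ker Ju$.

All unit vectors of a Hilbert space are round. Every nonzero finite-dimensional $X$ also has a round vector. Indeed, choose a Euclidean norm $|\cdot|\le\|\cdot\|$ with equality at a unit vector $u$. Then $Ju$ is the scalar product with $u$, so $\|u+\xi\|^2\ge1+|\xi|^2$ on $\ker Ju$.

**Lemma 3.1** *There is an absolute constant $K\ge1$ such that, for every $F_\sigma$ set $E\subset\mathbb R^2$, some $C^\infty$ function $\Phi(\eta,s)$ on $\mathbb R^2\times\mathbb R$ has the following properties:*

(a) *its second partial derivatives are bounded by $K$ in absolute value, and $|\nabla_\eta\Phi_s|^2\le K\Phi_{ss}$;*

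(b) *if $\Phi_s(\eta,s)=0$, then $\eta\in E$ and $\nabla\Phi(\eta,s)=0$;*

(c) *for each $\eta\in E$, there is $s$ with $\nabla\Phi(\eta,s)=0$.*

*Proof* Write $E=\bigcup_{n\ge1}E_n$ with $E_n$ closed and increasing. By summing small bump functions, choose $\omega_n\in C^\infty(\mathbb R^2)$ with zero set $E_n$, bounded together with each of its derivatives.

Fix $\chi\in C^\infty(\mathbb R)$ vanishing on $[0,\infty)$ such that $\chi''$ is nonincreasing, positive on $(-\infty,0)$ and equal to $1$ on $(-\infty,-1]$. For $s<0$,

$$0<-\chi'(s)\le|s|\chi''(s)\le|s|\sqrt{\chi''(s)}.$$

For $s\ge-3$, put

$$\Psi(\eta,s)=\sum_{n\ge1}\varepsilon_n\omega_n(\eta)^2\chi(s-n).$$

We take $\varepsilon_n>0$ so small that the $n$th term and its partial derivatives of order at most $n+1$ are bounded by $2^{-n}$ for $s\ge-3$, and that $4\varepsilon_n(n+3)^2\sup|\nabla\omega_n|^2\le2^{-n}$. Then $\Psi$ is $C^\infty$, and $\Psi$ and its partial derivatives of order at most two are bounded by $1$. By the Cauchy–Schwarz inequality,

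$$|\nabla_\eta\Psi_s|\le\sum_n2\varepsilon_n(n+3)|\nabla\omega_n||\omega_n|\sqrt{\chi''(s-n)}\le\sqrt{\Psi_{ss}}.$$

Fix a smooth function $\zeta(s)$ equal to $0$ for $s\le-2$ and to $1$ for $s\ge-1$. The second partial derivatives of $\zeta\Psi$, extended by zero, are bounded by an absolute constant $K_0$. Set

$$\Phi=\zeta(s)\Psi+(K_0+1)\chi(s).$$

For $s\le-1$ we have $\Phi_{ss}\ge1$, and for $s\ge-1$ we have $\Phi_{ss}\ge\Psi_{ss}\ge|\nabla_\eta\Phi_s|^2$. This proves (a).

For $s\ge0$,

$$\Phi_s=\sum_{n>s}\varepsilon_n\omega_n(\eta)^2\chi'(s-n)\le0.$$

This vanishes exactly when $\eta\in E_n$ for all $n>s$, and then $\nabla_\eta\Phi=0$ as well. For $s<0$ we have $\Phi_{ss}>0$, so $\Phi_s(\eta,s)<\Phi_s(\eta,0)\le0$. Properties (b) and (c) follow. □

Suppose now that $\dim X\ge3$ and that $u$ is round. Choose independent vectors $e_1,e_2\in Y=\ker Ju$, and functionals $\eta_1,\eta_2\in X^*$ with $\eta_k(e_l)=\delta_{kl}$ and $\eta_k(u)=0$. Write

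$$\eta(z)=(\eta_1(z),\eta_2(z)),\qquad s(z)=\langle z,Ju\rangle,\qquad Tz=z-s(z)u.$$

**Lemma 3.2** *There are $\varepsilon,\gamma>0$ such that, for every smooth $\Phi$ satisfying Lemma* 3.1(a), *the mapping*

$$A_\Phi z=Tz+\varepsilon\bigl(\Phi_{\eta_1}e_1+\Phi_{\eta_2}e_2+\Phi_su\bigr)$$

*is $\gamma$-inverse-strongly accretive on $X$. The derivatives are evaluated at $(\eta(z),s(z))$.*

*Proof* Fix $z$ and $h=\sigma u+\xi$ with $\xi\in Y$. Put $m=\Phi_{ss}\in[0,K]$, $a=\|\xi\|$ and $b=\sqrt m\,|\sigma|$. The constants $M_j$ below do not depend on $\Phi,z,h$ or $\varepsilon$.

By convexity of the squared norm and roundness of $u$,

$$2\langle\xi,Jh\rangle\ge\|h\|^2-\sigma^2\ge ca^2.$$

The derivative of $A_\Phi$ at $z$ in the direction $h$ is $D=\xi+\varepsilon w$, where $w=y+(m\sigma+\lambda)u$ with $y\in Y$ and $\lambda=\nabla_\eta\Phi_s\cdot\eta(\xi)$. Property (a) gives $\|y\|\le M_1(a+b)$ and $|\lambda|\le M_1\sqrt m\,a$. Hence $\|w\|\le M_2(a+b)$.

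By Lemma 2.1, $\|Jh-\sigma Ju\|\le La$. Therefore

$$\langle w,Jh\rangle\ge b^2-M_1ab-LM_2a(a+b)\ge\tfrac12b^2-M_3a^2.$$

Choose $\varepsilon$ with $\varepsilon M_3\le c/4$. Then $\langle D,Jh\rangle\ge\frac c4a^2+\frac\varepsilon2b^2$, while $\|D\|\le(1+\varepsilon M_2)(a+b)$. Apply Lemma 2.4(ii). □

**Theorem 3.1** *Let $X$ be a 2-uniformly smooth Banach space of dimension at least three that has a round vector, and let $C=X$. Then every $F_\sigma$ set $S_0\subset\Lambda$ is the solvability set of a pair of $\alpha_i$-inverse-strongly accretive $C^\infty$ mappings $B_i:X\to X$. If $X$ is a Hilbert space, they can be chosen to be gradients of convex functions.*

*Proof* Take $\varepsilon,\gamma$ from Lemma 3.2. Choose $\beta>0$ such that $\beta\alpha_i\le\gamma$ and $\beta(1+\varepsilon)\mu_i<1$ for $\mu\in\Lambda$ and $i=1,2$. Put $\beta_1=\beta$ and $\beta_2=\beta(1+\varepsilon)$, and define $q:\Lambda\to\mathbb R^2$ by

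$$q_k(\mu)=\frac{\mu_1}{1-(1-\beta_k\mu_1)(1-\beta\mu_2)},\quad k=1,2.$$

Then $1/q_k=\beta_k(1-\beta\mu_2)+\beta\mu_2/\mu_1$. The difference $1/q_2-1/q_1$ determines $\mu_2$, after which $q_1$ determines $\mu_1$. Thus $q$ is continuous and injective.

The set $E=q(S_0)$ is $\sigma$-compact. Let $\Phi$ be the corresponding function from Lemma 3.1, and define

$$B_1z=\beta\bigl(Tz+\varepsilon\eta_2(z)e_2\bigr)-e_1-e_2,\qquad B_2z=\beta A_\Phi z.$$

Lemma 3.2, applied to $\eta_2^2/2$ and to $\Phi$, shows that $B_i$ is $\alpha_i$-inverse-strongly accretive.

Let $(x,y)$ solve (1.4). Since $B_1y\in Y$, also $B_2x\in Y$, and so $\Phi_s(\eta(x),s(x))=0$. By Lemma 3.1(b), $\eta(x)\in E$ and $B_2x=\beta Tx$. Now (1.4) gives

$$\eta_k(y)=(1-\beta\mu_2)\eta_k(x),\qquad\eta_k(x)=(1-\beta_k\mu_1)\eta_k(y)+\mu_1.$$

Hence $q(\mu)=\eta(x)\in E$, which means that $\mu\in S_0$.

Conversely, let $\mu\in S_0$, and choose $s$ with $\nabla\Phi(q(\mu),s)=0$. Then $x=q_1(\mu)e_1+q_2(\mu)e_2+su$ and $y=x-\beta\mu_2Tx$ solve (1.4).

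In a Hilbert space, take $e_1,e_2,u$ orthonormal and $\eta_k=\langle\cdot,e_k\rangle$. Both $B_i$ are then gradients, and their potentials are convex because the $B_i$ are monotone. □

**Corollary 3.1** *There are $C^\infty$ convex functions $f_1,f_2$ on Euclidean $\mathbb R^3$, with $1$-Lipschitz gradients, such that for $0<\tau<2$ and every starting point the iteration*

$$x_{n+1}=(I-\tau\nabla f_1)(I-\tau\nabla f_2)x_n$$

*converges if $\tau$ is rational and satisfies $\|x_n\|\to\infty$ if $\tau$ is irrational.*

*Proof* Apply Theorem 3.1 with $\alpha_i=1$, $\kappa^2=1/2$ and $S_0=\Lambda\cap\mathbb Q^2$. The iterated mapping is averaged. In a Euclidean space, the orbits of an averaged mapping converge if it has a fixed point and tend to infinity in norm otherwise [12]. □

In infinite dimensions, even affine mappings produce every $F_\sigma$ set.

**Theorem 3.2** *Let $C=X$ be an infinite-dimensional Hilbert space. Then every $F_\sigma$ set $S_0\subset\Lambda$ is the solvability set of $\alpha_i$-inverse-strongly accretive mappings $B_i=\nabla f_i$, where $f_1,f_2$ are continuous convex quadratic functions.*

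*Proof* Choose $\beta>0$ with $3\beta\alpha_i\le1$ and $2\beta\mu_i<1$ on $\Lambda$. Let $Q=[\beta,2\beta]^2$, with coordinates $a=(a_1,a_2)$. We may assume $X=L^2(Q)\oplus\ell^2$, since the mappings can be extended by zero on an orthogonal complement. Define $\xi_\mu\in L^2(Q)$ by

$$\xi_\mu(a)=\frac{\mu_1}{1-(1-\mu_1a_1)(1-\mu_2a_2)}=\frac1{a_1}\Bigl(1+\frac{a_2}{a_1}\frac{\mu_2}{\mu_1}-a_2\mu_2\Bigr)^{-1}.$$

We claim that, for compact $N\subset\Lambda$, the functions $\mu\mapsto\langle\xi_\mu,v\rangle$ with $v\in L^2(Q)$ are uniformly dense in the continuous functions on $N$. Suppose that a signed measure $m$ on $N$ annihilates them. Then

$$F(\lambda,\nu)=\int_N(1+\lambda\mu_2/\mu_1-\nu\mu_2)^{-1}\,dm(\mu)$$

vanishes on $\{(a_2/a_1,a_2):a\in Q\}$, a set with nonempty interior. This set and the origin lie in the open convex region where the denominator is positive for all $\mu\in N$. There $F$ is real analytic, so it vanishes identically. Its Taylor coefficients at the origin show that $m$ annihilates all polynomials in $\mu_2/\mu_1$ and $\mu_2$. By the Stone–Weierstrass theorem $m=0$, which proves the claim.

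Write $S_0$ as an increasing union of relatively closed sets $F_j$. The sum $\sum_j1_{\Lambda\setminus F_j}$ is finite exactly on $S_0$, and each of its terms is a countable sum of nonnegative continuous functions. So there are continuous functions $g_n$ on $\Lambda$ such that $\sum_ng_n^2$ is finite exactly on $S_0$.

Let $N_n$ be compact sets increasing to $\Lambda$. By the claim, we can choose $v_n$ with $|\langle\xi_\mu,v_n\rangle-g_n(\mu)|\le2^{-n}$ on $N_n$. Then

$$(\langle\xi_\mu,v_n\rangle)_n\in\ell^2\quad\Longleftrightarrow\quad\mu\in S_0.\tag{3.1}$$

Choose $\varepsilon_n>0$ with $\sum_n\varepsilon_n(1+\|v_n\|^2)\le\beta$, and put

$$f_1(\xi,s)=\int_Q\bigl(\tfrac12a_1\xi^2-\xi\bigr),\qquad f_2(\xi,s)=\frac12\int_Qa_2\xi^2+\frac12\sum_n\varepsilon_n\bigl(s_n-\langle\xi,v_n\rangle\bigr)^2.$$

Both Hessians lie between $0$ and $3\beta I$, so $B_i=\nabla f_i$ is $\alpha_i$-inverse-strongly accretive.

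The $\ell^2$ component of $B_1$ is zero. Hence any solution of (1.4) with $x^*=(\xi,s)$ has $s_n=\langle\xi,v_n\rangle$ for all $n$. At such a point $B_2x^*=(a_2\xi,0)$, and $G_\mu x^*=x^*$ reduces to $\xi=\xi_\mu$. By (3.1), a solution exists exactly when $\mu\in S_0$. □

## 4 Convex solvability sets

We now turn to spaces in which the opposite behavior occurs. Except in Remark 4.1, we assume that $C=X$.

**Definition 4.1** Let $2<p<\infty$. The space $X$ has *property* $(D_p)$ if, for every finite $F\subset X$, there are unit vectors $e_k\in X$ such that

$$\lim_{k\to\infty}\|x+te_k\|^p=\|x\|^p+|t|^p,\quad\forall x\in F,\ t\in\mathbb R.$$

The first two lemmas do not need this property. The first rests on an estimate in the manner of Brezis and Haraux [13]; see also Reich [14].

**Lemma 4.1** *If $\mu\in\Lambda\setminus S$, then there are unit vectors $u_n$ such that, for all bounded sequences $\{x_n\}$ and $\{y_n\}$,*

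$$\limsup_{n\to\infty}\langle\mu_1B_1y_n+\mu_2B_2x_n,Ju_n\rangle\le0.\tag{4.1}$$

*Proof* Fix $R>0$, and let $\|a\|\le R$ and $z\in X$. By (1.2) and Lemma 2.1,

$$\langle B_iz-B_ia,Jz\rangle\ge\alpha_i\|B_iz-B_ia\|^2-LR\|B_iz-B_ia\|.$$

Put $c_i=\mu_i(\alpha_i-\kappa^2\mu_i)>0$. Since $B_ia$ stays bounded, (1.1) and Young's inequality give

$$\|z-\mu_iB_iz\|^2\le\|z\|^2-2\mu_i\langle B_ia,Jz\rangle-c_i\|B_iz\|^2+M,$$

where $M$ does not depend on $z$ or $a$.

Use this for $i=2$ at $z$, and for $i=1$ at $z'=z-\mu_2B_2z$. As $\|Jz'-Jz\|\le L\mu_2\|B_2z\|$, replacing $Jz'$ by $Jz$ creates an error at most linear in $\|B_2z\|$. The term $-c_2\|B_2z\|^2$ absorbs it up to a constant. Thus

$$\|G_\mu z\|^2\le\|z\|^2-2\langle\mu_1B_1y+\mu_2B_2x,Jz\rangle+M_R\tag{4.2}$$

for all $z\in X$ and all $x,y$ of norm at most $R$.

Lemma 2.2 with $x_0=0$ provides $z_n\ne0$ with $\|z_n\|\to\infty$ and $\|G_\mu z_n\|\ge\|z_n\|$. Put $u_n=z_n/\|z_n\|$, take $z=z_n$ in (4.2), and divide by $\|z_n\|$. □

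**Lemma 4.2** *Let $B:X\to X$ be $\alpha$-inverse-strongly accretive, and suppose that $\|B(z\pm v)-b\|\le\delta$ for both signs. Then, for every $h\in X$,*

$$\|B(z+h)-b\|^2\le\frac{2L}{\alpha^2}\Delta(v,h)+4\delta^2+\frac{4\delta}\alpha(\|v\|+\|h\|).$$

*Proof* Put $w=B(z+h)-b$ and $w_\pm=B(z\pm v)-b$. By (1.2),

$$\alpha\bigl(\tfrac12\|w\|^2-\delta^2\bigr)\le\alpha\|w-w_\pm\|^2\le\langle w,J(h\mp v)\rangle+\delta(\|v\|+\|h\|).$$

Add the two inequalities. Since $J$ is odd, Lemma 2.1 bounds the sum of the two pairings by

$$\|w\|\sqrt{2L\Delta(v,h)}\le\frac\alpha2\|w\|^2+\frac L\alpha\Delta(v,h).$$

Rearranging gives the assertion. □

The next proposition says that, under $(D_p)$, such a mapping cannot be nearly constant along two long parallel segments with two different values.

**Proposition 4.1** *Let $X$ have property $(D_p)$, and let $B:X\to X$ be $\alpha$-inverse-strongly accretive. Suppose that $x,x'\in X$ and unit vectors $u_n$ satisfy*

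$$B(x+su_n)\to Bx\quad\text{and}\quad B(x'+su_n)\to Bx',\quad\forall s>0.$$

*Then $Bx=Bx'$.*

*Proof* Put $b=Bx$ and $d=x'-x$. We may assume $d\ne0$. Fix $r,s>0$. For positive $a$ and $t$, concavity gives

$$(a^p+t^p)^{2/p}-a^2\le\tfrac2pt^pa^{2-p}<t^pa^{2-p}.$$

Hence $(D_p)$, applied to $F=\{su_n,d\}$, yields a unit vector $v_n$ with

$$\Delta(su_n,rv_n)\le2r^ps^{2-p}\quad\text{and}\quad\Delta(rv_n,d)\le2\|d\|^pr^{2-p}.$$

Let $z_n=x+su_n$, so that $B(z_n\pm su_n)\to b$. Lemma 4.2 with $v=su_n$ and $h=\pm rv_n$ gives

$$\limsup_{n\to\infty}\|B(z_n\pm rv_n)-b\|\le\delta:=\frac2\alpha\bigl(Lr^ps^{2-p}\bigr)^{1/2}.$$

Apply Lemma 4.2 at $z_n$ once more, now with $v=rv_n$ and $h=d$. Since $B(z_n+d)\to Bx'$, we obtain

$$\|Bx'-b\|^2\le\frac{4L}{\alpha^2}\|d\|^pr^{2-p}+4\delta^2+\frac{4\delta}\alpha(r+\|d\|).$$

Let $s\to\infty$, so that $\delta\to0$, and then let $r\to\infty$. □

**Theorem 4.1** *Let $X$ be a 2-uniformly smooth Banach space with property $(D_p)$ for some $p>2$. Let $C=X$, and let $B_i:X\to X$ be $\alpha_i$-inverse-strongly accretive for $i=1,2$. Then $S$ is convex. Moreover, $S$ contains every $\mu\in\Lambda$ for which $\mu_1/\mu_2$ is an interior point of the interval $\{\mu_1'/\mu_2':\mu'\in S\}$.*

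*Proof* Let $\mu',\mu''\in S$, with solutions $(x',y')$ and $(x'',y'')$. Suppose that

$$\mu=\theta'\mu'+\theta''\mu''\in\Lambda\setminus S,\qquad\theta',\theta''>0.$$

It suffices to reach a contradiction in two cases: when $\theta'+\theta''=1$, and when $\mu',\mu''$ are linearly independent.

Define the convex combinations

$$b_1=\frac{\theta'\mu_1'B_1y'+\theta''\mu_1''B_1y''}{\mu_1},\qquad b_2=\frac{\theta'\mu_2'B_2x'+\theta''\mu_2''B_2x''}{\mu_2}.$$

By (1.4), $\mu_1b_1+\mu_2b_2=0$. Take $u_n$ from Lemma 4.1. Combining (4.1) for $y_n\equiv y'$ and for $y_n\equiv y''$, we find that

$$\limsup_{n\to\infty}\langle B_2x_n-b_2,Ju_n\rangle\le0\tag{4.3}$$

for every bounded sequence $\{x_n\}$.

The vectors $B_2x'-b_2$ and $B_2x''-b_2$ are negative multiples of each other. By (4.3), their pairings with $Ju_n$ therefore tend to zero. For $x\in\{x',x''\}$ and $s>0$,

$$\alpha_2\|B_2(x+su_n)-B_2x\|^2\le s\langle B_2(x+su_n)-B_2x,Ju_n\rangle,$$

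and (4.3) shows that the right-hand side has nonpositive upper limit. Proposition 4.1 now gives $B_2x'=B_2x''=b_2$. In the same way, $B_1y'=B_1y''=b_1$.

If $\theta'+\theta''=1$, put $x=\theta'x'+\theta''x''$ and $y=\theta'y'+\theta''y''$. By Lemma 2.4(i), $B_2x=b_2$ and $B_1y=b_1$. Also $x-y=\mu_2b_2=-\mu_1b_1$. Hence $\mu\in S$, a contradiction.

If $\mu',\mu''$ are independent, the equations $\mu_1'b_1+\mu_2'b_2=0$ and $\mu_1''b_1+\mu_2''b_2=0$ force $b_1=b_2=0$. Then $x'=y'$ is a common zero of $B_1$ and $B_2$. So $S=\Lambda$, again a contradiction. □

For subspaces of $L^p$, the geometric hypotheses of Theorems 3.1 and 4.1 cover all cases. The following lemma is a version of the Kadec–Pełczyński alternative [9].

**Lemma 4.3** *Let $X\ne\{0\}$ be a closed subspace of a real $L^p$ space, $2<p<\infty$. If $X$ is isomorphic to a Hilbert space, then it has a round vector. Otherwise it has property $(D_p)$.*

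*Proof* For finite $F\subset X$, put

$$W_F=\sum_{x\in F}|x|^{p-2},\qquad c_F=\inf\Bigl\{\int W_Fh^2:h\in X,\ \|h\|=1\Bigr\}.$$

Suppose first that $c_F=0$ for every $F$. Given $F$, a subsequence of a minimizing sequence consists of unit vectors $e_k$ tending to zero almost everywhere on $\{W_F>0\}$. The members of $F$ vanish outside this set, so Lemma 2.3, applied on it, gives $(D_p)$.

By induction, $(D_p)$ yields unit vectors $v_1,\dots,v_n$ with $\|\sum\pm v_i\|^p<2n$ for all choices of signs. In a space isomorphic to a Hilbert space, the mean of $\|\sum\pm v_i\|^2$ is at least a fixed positive multiple of $n$. Since $p>2$, $X$ is not such a space.

Suppose next that $c=c_F>0$ for some $F$, and write $W=W_F$. By Hölder's inequality, $(\int Wh^2)^{1/2}$ is an equivalent Hilbert norm on $X$. It remains to find a round vector.

There is a unit vector $u\in\operatorname{span}F$ that is nonzero almost everywhere on $\{W>0\}$. Indeed, for $x,y\in L^p$, the sets $\{x+ty=0,\ y\ne0\}$, $t\in\mathbb R$, are disjoint subsets of a $\sigma$-finite set. All but countably many are null, and we apply this observation repeatedly.

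For large $M$, the function $W1_{\{W>M|u|^{p-2}\}}$ has norm at most $c/2$ in $L^{p/(p-2)}$. Consequently,

$$M\int|u|^{p-2}h^2\ge\frac c2\|h\|^2,\quad\forall h\in X.\tag{4.4}$$

The function $\int_0^1(1-t)|a+tb|^{p-2}dt$ of $(a,b)\ne(0,0)$ is positive, continuous and homogeneous of degree $p-2$. So Taylor's formula gives $k_p>0$ with

$$|a+b|^p\ge|a|^p+p|a|^{p-2}ab+k_p\bigl(|a|^{p-2}b^2+|b|^p\bigr).$$

Take $a=u$ and $b=\xi\in\ker Ju$, and integrate. The linear term vanishes. By (4.4), there are $c_1,c_2>0$ such that

$$\|u+\xi\|^p\ge1+c_1\bigl(\|\xi\|^2+\|\xi\|^p\bigr)\ge\bigl(1+c_2\|\xi\|^2\bigr)^{p/2}.$$

Thus $u$ is round. □

**Theorem 4.2** *Let $X$ be a closed subspace of a real $L^p$ space, with $2\le p<\infty$ and $\dim X\ge3$. Consider GSVI* (1.3) *with $C=X$ and $\alpha_i$-inverse-strongly accretive mappings $B_i:X\to X$.*

(i) *If $X$ is isomorphic to a Hilbert space, then the solvability sets are exactly the $F_\sigma$ subsets of $\Lambda$.*

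(ii) *Otherwise every solvability set is convex. Outside at most two rays from the origin, it coincides with $\{\mu\in\Lambda:\mu_1/\mu_2\in U\}$ for some open interval $U$, possibly empty.*

*Proof* If $p=2$, every unit vector is round. If $p>2$, Lemma 4.3 applies. Part (i) then follows from Proposition 3.1 and Theorem 3.1, and part (ii) from Theorem 4.1. □

For $p>2$, part (ii) covers $\ell^p$, $L^p[0,1]$ and the Sobolev spaces $W^{m,p}$ with norm $(\sum_{|\nu|\le m}\|\partial^\nu x\|_p^p)^{1/p}$.

**Remark 4.1** The assumption $C=X$ cannot be dropped from (ii). In $\ell^p$ or $L^p[0,1]$, let $C$ be the span of three disjointly supported unit vectors. The norm-one linear projection onto $C$ is a sunny nonexpansive retraction. For $B_i:C\to C$, GSVI (1.3) is the unconstrained system in $C$, so every $F_\sigma$ set occurs by Theorem 3.1. The norm also matters: $\mathbb R\oplus_2\ell^p$ is 2-uniformly smooth and isomorphic to $\ell^p$, yet it has a round vector.

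Our last two examples show that proper open sectors occur, and that in (ii) solvability need not depend on the ratio alone.

**Example 4.1** Let $Rz=z/(1+\|z\|)$. For $z\ne0$, put $\psi=1/(1+\|z\|)$ and $w=z/\|z\|$. The derivative of $R$ in the direction $h$ is

$$D=\psi\bigl(h-(1-\psi)\langle h,Jw\rangle w\bigr).$$

Hence $\langle D,Jh\rangle\ge\psi^2\|h\|^2\ge\frac14\|D\|^2$, and $R$ is $\frac14$-inverse-strongly accretive. Its range is the open unit ball.

Given a unit vector $e$ and $c,d>0$, take $B_1\equiv-\beta e/d$ and $B_2=\beta(R+ce/d)$ with $\beta>0$ small. Then (1.4) is solvable exactly when $|\mu_1/\mu_2-c|<d$.

**Example 4.2** For $p>2$ close enough to $2$, a solvability set in $\ell^p$ can be a single point. Write $\ell^p=\mathbb R\oplus_pV$, with points $(s,v)$, and put $r=\|v\|$. Define the continuous mapping

$$A(s,v)=\begin{cases}\bigl(-\frac12r^{2p-2}s^{3-2p},\ (r/s)^{p-2}v\bigr),&r<s,\\[2pt] \bigl(\frac12((p-1)s-pr),\ v\bigr),&r\ge s.\end{cases}$$

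Let $v\ne0$, and let $k=(\tau,h)\ne0$ be a direction. Put $\rho=r/s$ in the first case and $\rho=1$ in the second. Write $w=v/r$, $a=\langle h,Jw\rangle$ and $\sigma=\rho\tau$. The derivatives $D$ of the two expressions in the direction $k$ are

$$\Bigl(\tfrac12\rho^{2p-3}\bigl((2p-3)\sigma-(2p-2)a\bigr),\ \rho^{p-2}\bigl(h+(p-2)(a-\sigma)w\bigr)\Bigr)$$

and $\bigl(\tfrac12((p-1)\sigma-pa),\,h\bigr)$.

Set $\lambda=|\sigma|$ and $\nu=\|h\|$. Then $\|k\|^{p-2}\langle D,Jk\rangle$ is at least $\rho^{p-2}$ times, respectively,

$$(p-\tfrac32)\lambda^p-(p-1)\lambda^{p-1}\nu+\nu^p-(p-2)(\lambda+\nu)\nu^{p-1}\quad\text{or}\quad\tfrac{p-1}2\lambda^p-\tfrac p2\lambda^{p-1}\nu+\nu^p.$$

At $p=2$, both expressions equal the positive definite form $\frac12\lambda^2-\lambda\nu+\nu^2$. By continuity and homogeneity, both are at least $c(\lambda+\nu)^p$ for some $c>0$ when $p$ is near $2$. Since $\|k\|\le(\lambda+\nu)/\rho$,

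$$\langle D,Jk\rangle\ge c\rho^{2p-4}(\lambda+\nu)^2\ge c'\|D\|^2$$

with $c'>0$. The region $r<s$ is convex, so Lemma 2.4(ii) applies on every segment that avoids the axis $v=0$. By continuity, $A$ is inverse-strongly accretive on $\ell^p$.

The first component of $A$ is nonpositive. It vanishes exactly on the ray $Z=\{(s,0):s\ge0\}$, where $A=0$. Fix $(t,t)\in\Lambda$, a nonzero $e\in V$ and a small $\beta>0$, and put

$$B_1z=\beta A(z+te)-e,\qquad B_2z=\beta Az+e.$$

If $(x,y)$ solves (1.4), the first components force $x\in Z$ and $y+te\in Z$. The second components then give $te=\mu_2e=\mu_1e$. Conversely, $x=0$ and $y=-te$ solve (1.4) for $\mu=(t,t)$. Hence $S=\{(t,t)\}$.

## References

1. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
2. Ceng, LC, Wang, CY, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375-390 (2008)
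3. Yao, Y, Liou, YC, Kang, SM, Yu, YL: Algorithms with strong convergence for a system of nonlinear variational inequalities in Banach spaces. Nonlinear Anal. **74**, 6024-6034 (2011)
4. Latif, A, Al-Mazrooei, AE, Bin Dehaish, BA, Yao, JC: Hybrid viscosity approximation methods for general systems of variational inequalities in Banach spaces. Fixed Point Theory Appl. **2013**, 258 (2013)
5. De Pierro, AR: From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 187-201. North-Holland, Amsterdam (2001)
6. Baillon, JB, Combettes, PL, Cominetti, R: Asymptotic behavior of compositions of under-relaxed nonexpansive operators. J. Dyn. Games **1**, 331-346 (2014)
7. Cominetti, R, Roshchina, V, Williamson, A: A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. Optimization **68**, 3-12 (2019)
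8. Bauschke, HH, Moursi, WM: On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. Found. Comput. Math. **20**, 1653-1666 (2020). arXiv:1809.01196
9. Kadec, MI, Pełczyński, A: Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Stud. Math. **21**, 161-176 (1962)
10. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
11. Brezis, H, Lieb, E: A relation between pointwise convergence of functions and convergence of functionals. Proc. Am. Math. Soc. **88**, 486-490 (1983)
12. Baillon, JB, Bruck, RE, Reich, S: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houst. J. Math. **4**, 1-9 (1978)
13. Brezis, H, Haraux, A: Image d'une somme d'opérateurs monotones et applications. Isr. J. Math. **23**, 165-186 (1976)
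14. Reich, S: The range of sums of accretive and monotone operators. J. Math. Anal. Appl. **68**, 310-317 (1979)
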